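# Stochastic Equilibria on Finite Graphs and Serial Information

Claude

*Autonomous unpublished manuscript*

We consider convex stochastic economies on a finite acyclic graph whose vertices carry countably generated σ-algebras. Outputs and demand are bounded and a Slater condition holds, but demand need not be monotone. We prove that all such economies have equilibria with prices in $L_1$ if and only if the information is *serial*: each σ-algebra is generated by a finite random word, and whenever two agents meet on a market, one of their words is almost surely an initial segment of the other. The same condition is necessary and sufficient for the versions of the Brouwer theorem, the Weierstrass theorem and the multidimensional Fatou lemma that involve conditional expectations along the arcs.

*Keywords:* stochastic equilibrium, information structures, prices in $L_1$, biting lemma, Fatou's lemma, measurable fixed points

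*2020 Mathematics Subject Classification:* 91B50, 90C15, 47H40, 28A20, 37A20

## 1. Introduction

This paper deals with stochastic equilibrium models in which markets are placed at the vertices of a directed graph. Each market has its own σ-algebra of observable events, and information travels together with commodities. Equilibrium prices must be integrable and adapted to this information. Such models go back to Polterovich [16]. Their stochastic versions are due to Evstigneev and Katyshev [6] and, for graphs, to Evstigneev and Taksar [7], [8]. The existence theory in these papers rests on monotone operators.

For the corresponding optimization model, Evstigneev and Flåm [5] constructed prices by regularizing the problem and passing to the limit with the biting lemma. They conjectured ([5], Remark 3.1) that this scheme extends to equilibrium models. Without monotonicity a more basic question comes first. Nonlinear demand does not survive weak limits, and it is not clear that an equilibrium exists at all.

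We determine the information structures for which it always does, assuming a finite acyclic graph, countably generated σ-algebras, bounded outputs and demand, and a Slater condition. Roughly speaking, agents who meet on a market must read the same sequence of messages, although each may stop at a random place. We call such information *serial*. For serial information the scheme of [5] works, with the biting lemma used through its consequence, the multidimensional Fatou lemma. For every other information structure there is an economy without equilibrium. Seriality also characterizes the solvability of all compact fixed point problems with conditional expectations along the arcs, and attainment in the corresponding nonconvex optimization problems.

The sufficiency proof builds on known ideas. Fatou's lemma was applied repeatedly along a filtration in [1] and [3]. Our finite approximation is in the spirit of the one used for games with nested information in [11].

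The main part of the work is the converse. Particular examples of nonexistence are known for pure equilibria of games [17], for Bayesian equilibria [20], [9], and for random fixed points [15]. The closest general result is that of Hellman and Levy [10]. For games with purely atomic beliefs, they prove existence when the common knowledge relation is smooth. For a nonsmooth relation they construct beliefs and payoffs without equilibrium. Here the joint distribution of the signals is arbitrary and is fixed in advance. We first derive, by a maximum principle, a closure property of linear equations from the existence of equilibria. We then use this property to arrange the values of the signals in a tree. The tree is a measurable analogue of a normal spanning tree [12]. One step uses the link between closedness of coboundaries and almost invariant sets, known from ergodic theory [19].

Section 2 contains the model and the statements. Sections 3 and 4 prove sufficiency and necessity.

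## 2. The problem and the result

Let $(\Omega,\mathcal F,P)$ be a complete probability space. Its sub-σ-algebras are considered up to null sets. Relations between random vectors are understood coordinatewise and almost surely (a.s.). For a real vector, $|a|=\sum|a^i|$. We write $e=(1,\dots,1)$, and $\chi_\Gamma$ is the indicator of $\Gamma$.

Let $T$ be a finite directed graph without directed cycles. If $k\to t$ is an arc, $k$ is a *supplier* of $t$. Put
$$N(t)=\{t\}\cup\{k:k\to t\},\qquad O(t)=N(t)\cup\{l:t\to l\}.$$
Two vertices *meet* if they belong to the same set $N(t)$. An *information structure* is a family of countably generated σ-algebras $\mathcal F_t\subseteq\mathcal F$ with $\mathcal F_k\subseteq\mathcal F_t$ whenever $k\to t$. We fix a *signal* $s_t:\Omega\to[0,1]$ generating $\mathcal F_t$.

A *word* is a finite sequence of numbers in $[0,1]$. Two words are *comparable* if one is an initial segment of the other. The information structure is *serial* if the following holds.

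**(S)** There are random words $W_t$ generating $\mathcal F_t$ such that $W_k$ and $W_l$ are a.s. comparable whenever $k$ and $l$ meet.

The lengths $\tau_t$ of these words are random and may be unbounded. Which word is longer may depend on $\omega$, so $\mathcal F_k$ and $\mathcal F_l$ need not be nested.

An *economy* with $d$ commodities consists of bounded $\mathcal F_t$-measurable endowments $b_t\ge0$, demand correspondences $C_t(\omega,p)$, $p\in R^d_+$, and technology sets $Q_a(\omega)\subseteq R^d_+\times R^d_+$, one for each arc $a=(k,t)$. A *plan* for $a$ is a pair of bounded random vectors $(x,y)\in Q_a$, where the input $x$ is $\mathcal F_k$-measurable and the output $y$ is $\mathcal F_t$-measurable. The following conditions are part of the definition of an economy.

**(A.1)** $Q_a(\omega)$ is closed, convex, $\mathcal F_t$-measurable and contains $(0,0)$. If $(x,y)\in Q_a(\omega)$ and $x'\ge x$, then $(x',y)\in Q_a(\omega)$. Outputs are bounded by a constant.

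**(A.2)** $C_t(\omega,p)$ is a non-empty compact convex subset of a fixed bounded set in $R^d_+$. It is $\mathcal F_t$-measurable in $\omega$ and upper semicontinuous in $p$. There is an integrable $\mathcal F_t$-measurable $w_t$ with $pc\le w_t(\omega)$ for all $p$ and $c\in C_t(\omega,p)$.

**(A.3)** There are plans $(\mathring x_a,\mathring y_a)$ and a constant $\delta>0$ such that $b_t+\sum_{\rm in}\mathring y_a-\sum_{\rm out}\mathring x_a\ge\delta e$ for each $t$.

Here the sums run over the arcs entering and leaving $t$. An *equilibrium* consists of integrable $\mathcal F_t$-measurable prices $p_t\ge0$, $\mathcal F_t$-measurable vectors $c_t\in C_t(\omega,p_t)$, and plans $(x_a,y_a)$. Each plan must maximize $Ep_ty-Ep_kx$ among the plans for its arc $a=(k,t)$, and
$$g_t:=b_t+\sum\nolimits_{\rm in}y_a-\sum\nolimits_{\rm out}x_a-c_t\ge0,\qquad p_tg_t=0.\tag{1}$$

A *field* is a family $u=(u_t)$ of $\mathcal F_t$-measurable finite-dimensional random vectors. For an integrable field put
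$$\Lambda_tu=(E[u_l|\mathcal F_t])_{l\in O(t)}.$$
For $l\in N(t)$ the component is just $u_l$. Below, $K_t$ denotes an arbitrary non-empty compact convex set in a Euclidean space, and $K^t=\prod_{l\in O(t)}K_l$. A *Carathéodory function at $t$* is $\mathcal F_t$-measurable in $\omega$ and continuous in its other arguments. Consider the following properties of the information structure.

**(E)** Every economy, with any number of commodities, has an equilibrium.

**(B)** For all sets $K_t$ and Carathéodory functions $\varphi_t:\Omega\times K^t\to K_t$ at $t$, there is a field with $u_t\in K_t$ and
$$u_t=\varphi_t(\omega,\Lambda_tu),\qquad t\in T.\tag{2}$$

**(W)** For all sets $K_t$ and bounded real Carathéodory functions $f_t$ at $t$, the functional $\sum_tEf_t(\omega,\Lambda_tu)$ attains its minimum over the fields with $u_t\in K_t$.

**(F)** For every $L_1$-bounded sequence of nonnegative fields $u^n$ of fixed dimensions, there is a field $u\ge0$ with $Eu_t\le\limsup Eu^n_t$ and the following property. For each $t$ and almost every $\omega$ there is a subsequence along which $u^n_k\to u_k$ for all $k\in N(t)$, and $E[u^n_l|\mathcal F_t]$ has a finite limit $\ge E[u_l|\mathcal F_t]$ for all $l$ with $t\to l$.

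**Theorem 2.1.** *For any information structure (countably generated σ-algebras increasing along the arcs of a finite acyclic graph), properties* (S), (E), (B), (W) *and* (F) *are equivalent. If* (S) *fails, there is an economy without equilibrium whose endowments and technologies are non-random and whose demand is single-valued and continuous in prices.*

We will use the following device. The equation for $u_k$ in (2) may contain terms $E[\psi(\omega,(u_l)_{l\in N(t)})|\mathcal F_k]$, where $k\in N(t)$ and $\psi$ is a bounded Carathéodory function at $t$. It suffices to add coordinates to $u_t$ and equate them to $\psi$.

**Corollary 2.2.** *Property* (E) *holds for all information structures on $T$ if and only if any two suppliers of the same vertex are joined by a directed path. If this condition fails, then* (E) *fails already when each $\mathcal F_t$ is generated by independent uniform shocks placed at $t$ and at its ancestors.*

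Indeed, under this condition the ancestors of each vertex are linearly ordered, by induction. Let $W_t$ list their signals in that order, followed by $s_t$. Conversely, let $k,l$ be two suppliers of one vertex not joined by a path. If $W_k$ is an initial segment of $W_l$ with positive probability, then with positive probability the shock at $k$ lies in a finite set determined by $\mathcal F_l$. This contradicts independence. The same applies with $k$ and $l$ exchanged.

**Corollary 2.3.** *Let $\mathcal F_1,\dots,\mathcal F_n$ be countably generated, with $\mathcal F_n$ containing the others. The system*
$$u_i=E[\varphi_i(\omega,u_1,\dots,u_n)|\mathcal F_i],\qquad i=1,\dots,n,\tag{3}$$
*is solvable for all sets $K_i$ and all Carathéodory functions $\varphi_i:\Omega\times\prod K_j\to K_i$ at $n$ if and only if there are random variables $\xi_1,\xi_2,\dots$ and random integers $\tau_i\ge0$ such that*
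$$\mathcal F_i=\sigma(\tau_i;\xi_1,\dots,\xi_{\tau_i}),\qquad i=1,\dots,n.$$

To see this, take the graph with arcs $i\to n$, $i<n$. All vertices meet, so the longest word, followed by zeros, serves as $(\xi_j)$. Systems (3) reduce to (2) by the device above. Systems (2) reduce to (3) by treating $E[u_n|\mathcal F_i]$ as additional unknowns.

**Remark 2.4.** Consider the graph $1\to3\leftarrow2$ with independent signals $s_1,s_2$. Then (S) holds if and only if both signals are discrete or one is finite-valued. For sufficiency, encode the $j$th value of a discrete signal by $j$ zeros. If $s_2$ has $N$ values, let $W_1$ be $N$ zeros followed by $s_1$. In both cases let $W_3$ be the longer of $W_1,W_2$, followed by $s_3$. For necessity, note that only countably many words are initial segments of $W_2$ with positive probability. So if $s_1$ is not discrete, $W_2$ is a.s. an initial segment of some fixed value of $W_1$.

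For uniform $s_1,s_2$, here is an explicit unsolvable system, with $x\in[-1,1]$, $y\in[-1,1]^2$, $r\in[0,2]$ and the Euclidean norm:
$$y=E[\chi_{\{s_1\le s_2\}}(x,2x^2-1)|\mathcal F_2],\quad r=E[\|y\|^2|\mathcal F_1],\quad x=(1-\tfrac r2)x+\tfrac r2\cos\tfrac{s_1}{r}.$$
The unknown $x$ is $\mathcal F_1$-measurable, and the last term is zero at $r=0$. By independence, $r$ is a constant not exceeding $2/3$. If $r>0$, then $x=\cos(s_1/r)$ and so $r\le5r^2/4$, which is impossible. If $r=0$, then $x=2x^2-1=0$, which is also impossible.

Our tool for passing to the limit is the next result ([3], Proposition A.2; [2], Theorem 2). In [2] it is derived with the help of the biting lemma.

**Lemma 2.5.** *Let $\mathcal G$ be a sub-σ-algebra, and let $f^n\ge0$ be finite-dimensional random vectors such that $E[f^n|\mathcal G]$ are finite and converge a.s. to a finite $h$. Then there are random integers $n_1<n_2<\dots$ and a random vector $f$ such that $f^{n_i}\to f$ a.s. and $E[f|\mathcal G]\le h$.*

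## 3. Proof of the main theorem: sufficiency

*1st step.* We show that (S) implies (F). By adding zero coordinates, assume that all $u^n_t$ have the same dimension. Let $\hat\Omega$ be the product of $\Omega$ and the set of pairs $(k,l)$ with $k\in N(l)$. Let $\hat P$ be the product of $P$ and the uniform distribution. At $(\omega,k,l)$ put $f^n=u^n_l$, and let $\hat W$ be the longer of $W_k,W_l$. Denote by $\mathcal G_j$ the σ-algebra generated by $\hat W|j$, the word $\hat W$ cut after at most $j$ letters. Let $\mathcal C_j$ be the finite partition of $\hat\Omega$ by the values of
$$(k,\ l,\ \min\{\tau_k,j+1\},\ \min\{\tau_l,j+1\}).$$
For $C\in\mathcal C_j$ put $M^n_j(C)=\hat E[\chi_Cf^n|\mathcal G_j]$.

We construct $\mathcal G_j$-measurable random sequences of indices $\nu_j$, each a subsequence of the preceding one, such that $M_j^n(C)$ has a limit $M_j(C)$ along $\nu_j$ and
$$\sum_{C'\in\mathcal C_{j+1},\,C'\subseteq C}\hat E[M_{j+1}(C')|\mathcal G_j]\le M_j(C),\qquad C\in\mathcal C_j.\tag{4}$$
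Since $\mathcal G_0$ is trivial, $\nu_0$ exists by $L_1$-boundedness. Suppose $\nu_j$ is given. The vectors $\hat E[M^n_{j+1}(C')|\mathcal G_j]$, $C'\subseteq C$, are nonnegative and add up to $M_j^n(C)$. They are therefore bounded along $\nu_j$, and converge along a further $\mathcal G_j$-measurable subsequence ([13], Lemma 2). Such indices can be substituted inside $\hat E[\,\cdot\,|\mathcal G_j]$. Lemma 2.5, applied on $(\hat\Omega,\mathcal G_{j+1})$ to the vector $(M^n_{j+1}(C'))_{C'}$, gives $\nu_{j+1}$ and (4).

Write $\nu_j$ as a Borel function of $\hat W|j$, and let $\nu^t$ be its value for $j=\tau_t$ at the word $W_t$. Then $\nu^t$ is $\mathcal F_t$-measurable. Looking at $\Omega\times\{(l,l)\}$, we see that $\nu^l$ is a.s. a subsequence of $\nu^k$ wherever $W_k$ is an initial segment of $W_l$.

Fix $k\in N(l)$ and $i\ge0$, and put $B=\{\tau_k=i\}\times\{(k,l)\}$. On $B$ we have $\hat W|i=W_k$. Hence, for any random vector $f\ge0$ on $\Omega$,
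$$\hat E[\chi_Bf|\mathcal G_i]=\hat P(B|\mathcal G_i)\,E[f|\mathcal F_k]\quad\text{on }B,\tag{5}$$
and $\hat P(B|\mathcal G_i)>0$ on $B$. As $B$ is a union of cells of $\mathcal C_i$, it follows that $E[u^n_l|\mathcal F_k]$ has a finite limit $h_{kl}$ along $\nu^k$. Define $u_t=h_{tt}$.

Let $j\ge i$, and let $C\in\mathcal C_j$ lie in $B\cap\{\tau_l\le j\}$. On $C$ the vectors $u^n_l$ coincide with $\mathcal G_j$-measurable vectors and converge to $u_l$ along $\nu_j$. Thus $M_j(C)=\hat E[\chi_Cu_l|\mathcal G_j]$. Iterating (4), we get
$$\hat E[\chi_{B\cap\{\tau_l\le j\}}u_l|\mathcal G_i]\le\sum_{C\in\mathcal C_i,\,C\subseteq B}M_i(C).$$
Letting $j\to\infty$ and using (5) gives $E[u_l|\mathcal F_k]\le h_{kl}$. The same iteration with $B=\Omega\times\{(t,t)\}$ and $i=0$ gives $Eu_t\le\limsup Eu^n_t$. Finally, the sequences $\nu^k$, $k\in N(t)$, are a.s. nested. The thinnest of them has the properties required in (F).

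*2nd step.* Apply (F) to $(ce+u^n,ce-u^n)$ with a large constant $c$. We obtain:

**(F′)** If $u^n_t\in K_t$, there is a field with $u_t\in K_t$ such that $Eu_t\le\limsup Eu^n_t$ and $\Lambda_tu$ is a.s. a limit point of $\Lambda_tu^n$, for each $t$.

This shows that (F) implies (W). Take a minimizing sequence along which every $Ef_t(\omega,\Lambda_tu^n)$ converges, append the coordinate $f_t(\omega,\Lambda_tu^n)$ to $u_t^n$, and use (F′).

We now deduce (B) from (S). Given integers $n_1\ge\dots\ge n_R\ge R$, let $[W_t]$ record $\min\{\tau_t,R+1\}$ and the letters of $W_t$ in positions $i\le R$, the $i$th one rounded down to a multiple of $2^{-n_i}$. It generates a finite σ-algebra $\mathcal H_t\subseteq\mathcal F_t$. Fix $\epsilon>0$. Choose $R$ so large that $P(\tau_t>R)<\epsilon$ and, whatever the $n_i\ge R$, there are $\mathcal H_t$-measurable Carathéodory functions $\varphi'_t$ with $E\max|\varphi_t-\varphi'_t|<\epsilon$. This is possible by martingale convergence.

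For $0\le i\le R$, let $\eta_{li}$ consist of $\min\{\tau_l,R+1\}$ and the rounded letters of $W_l$ in positions $i+1,\dots,R$. It takes finitely many values and does not involve $n_1,\dots,n_i$. Let $l\in O(t)$. On $\{\tau_t=i\}$, comparability makes $[W_l]$ a function of $[W_t]$ and $\eta_{li}$. So an $\mathcal H_l$-measurable $u_l\in K_l$ has there the form $U([W_t],\eta_{li})$, and
$$E[u_l|\mathcal F_t]=\sum_\eta U([W_t],\eta)\,P(\eta_{li}=\eta|\mathcal F_t).$$
On this event the conditional probabilities are Borel functions of the $i$ letters of $W_t$ (constants if $i=0$).

Choose $n_R,n_{R-1},\dots,n_1$ in this order. Take $n_i$ so large that these finitely many functions are approximated, with total $L_1$-error below $\epsilon/R$, by functions of the letters rounded to multiples of $2^{-n_i}$. The approximations are $\mathcal H_t$-measurable because $n_1,\dots,n_i\ge n_i$. Consequently,
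$$E\big|\Lambda_tu-E[\Lambda_tu|\mathcal H_t]\big|\le c\,\epsilon\tag{6}$$
for all fields with $\mathcal H_l$-measurable $u_l\in K_l$, where $c$ depends only on $T$ and the sets $K_l$.

By Brouwer's theorem, one of these fields satisfies $u_t=E[\varphi_t(\omega,\Lambda_tu)|\mathcal H_t]$ for all $t$. Denote by $u^n$ the field obtained for $\epsilon=1/n$. By (6) and the uniform continuity of $\varphi_t(\omega,\cdot)$, the $L_1$-distance from $\varphi_t(\omega,\Lambda_tu^n)$ to the $\mathcal H_t$-measurable vector $\varphi'_t(\omega,E[\Lambda_tu^n|\mathcal H_t])$ tends to zero. Hence $u^n_t-\varphi_t(\omega,\Lambda_tu^n)\to0$ in $L_1$, and a.s. along a subsequence. Applying (F′) to this subsequence, we obtain a solution of (2).

*3rd step.* It remains to deduce (E) from (B) and (F). We first regularize the economy. For each $n$, cover the cube $[0,2^n]^d$ by finitely many balls of radius at most $1/n$. Take measurable selections of $C_t$ at their centers and glue them by a partition of unity. For small enough balls, this gives a Carathéodory function $\bar c^{\,n}_t$ with $p\,\bar c^{\,n}_t(\omega,p)\le w_t+1$. By (A.2), if $p^n\to p$ and $\bar c^{\,n}_t(\omega,p^n)\to c$ along a subsequence, then $c\in C_t(\omega,p)$.

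Let $M$ be a constant strictly larger than all possible coordinates of $b_t+\sum_{\rm in}y_a$. For each arc $a=(k,t)$, introduce an $\mathcal F_t$-measurable price $q_a$ of the delivered input and an $\mathcal F_t$-measurable quantity $x'_a$ of the input used. Define $g_t$ as in (1), with $c_t=\bar c^{\,n}_t(\omega,p_t)$. Consider the conditions

- $p_t$ minimizes $pg_t$, and $q_a$ minimizes $q(x_a-x'_a)$, over $[0,2^n]^d$;
- $x_a$ maximizes $(E[q_a|\mathcal F_k]-p_k)x$ over $[0,M]^d$;
- $(x'_a,y_a)$ maximizes $p_ty-q_ax$ over $Q_a(\omega)\cap[0,M]^{2d}$.

A point $v$ maximizes a linear form $g$ over a closed convex set $K$ exactly when $v=\Pi_K(v+g)$, where $\Pi_K$ is the Euclidean projection. So these conditions form a system (2), which has a solution by (B).

Put $\alpha_a=E(q_a-p_k)x_a\ge0$ and $\beta_a=E(p_ty_a-q_ax'_a)\ge0$. Let $S=\sum E|g_t^-|+\sum E|(x_a-x'_a)^-|$ be the expected shortage. The first condition gives $\sum Ep_tg_t+\sum Eq_a(x_a-x'_a)=-2^nS$, that is,
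$$\sum Ep_tb_t+\sum(\alpha_a+\beta_a)+2^nS=\sum Ep_tc_t\le\sum E(w_t+1).\tag{7}$$
All terms on the left are nonnegative, so the shortages tend to zero a.s. as $n\to\infty$. We have $\alpha_a+\beta_a\ge Ep_t\mathring y_a-Ep_k\mathring x_a$, so (7) and (A.3) bound $E|p_t|$ uniformly in $n$. Since $\alpha_a\ge M(E|q_a|-E|p_k|)$, the numbers $E|q_a|$ are bounded too.

For an arc $a$ entering $t$, the three conditions also give
$$q_ax_a\le q_ax'_a\le p_ty_a\le w_t+1+\sum\nolimits_{\rm out}p_tx_{a'}\le w_t+1+\sum\nolimits_{\rm out}E[q_{a'}x_{a'}|\mathcal F_t].$$
By backward induction on the graph, $q_ax_a\le V_t$, where $V_t=w_t+1+\sum_{t\to l}E[V_l|\mathcal F_t]$ is integrable and does not depend on $n$.

*4th step.* Apply (F) to the fields formed by $p_t,c_t,x_a,q_a,x'_a,y_a$ and $V_t-q_ax_a$, with $x_a$ placed at the tail of $a$ and the other arc variables at its head. Keep the same letters for the limits. Pointwise passage to the limit gives $c_t\in C_t(\omega,p_t)$, $g_t\ge0$ and $p_tg_t\le0$, so (1) holds. In the same way $x'_a\le x_a$, $q_ax'_a=q_ax_a$, and the third condition persists. By (1), all coordinates of $x_a$ are less than $M$. By convexity, $(x'_a,y_a)$ therefore maximizes $p_ty-q_ax$ over all of $Q_a(\omega)$. By (A.1), $(x_a,y_a)$ is a plan.

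Along the subsequence which (F) provides at $k$, the vectors $E[q^n_a|\mathcal F_k]$ converge to some $h\ge E[q_a|\mathcal F_k]$. The second condition yields $h\le p_k$ and $hx_a=p_kx_a$. The inequality in (F) for the coordinate $V_t-q_ax_a$ reads $E[q_ax_a|\mathcal F_k]\ge hx_a$. Thus, for every plan $(x,y)$,
$$E(p_ty-p_kx)\le E(p_ty-q_ax)\le E(p_ty_a-q_ax_a)\le E(p_ty_a-p_kx_a).$$
This proves (E).

## 4. Proof of the main theorem: necessity

We show that (E) implies (B), that each of (B) and (W) implies a property (N) stated below, and that (N) implies (S).

*1st step.* We encode a system (2) in an economy. After affine changes of variables, all coordinates of points of $K_t$ lie in $[1,2]$. Introduce a *state commodity of $t$* for each coordinate of $u_t$. For each arc $a=(k,t)$, introduce a *commodity of $a$* for each coordinate of $u_k$ and each coordinate of $u_t$.

The technology of $a$ is transportation: $y^j\le\min\{x^j,1\}$ for the commodities of $a$, and $y^j=0$ for all others. Each vertex has one unit of every commodity, except that it has none of the commodities of the arcs entering it. Demand is
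$$c^j_t(\omega,p)=\min\{2,\psi^j_t(\omega,p)/p^j\},$$
where $\psi^j_t$ are Carathéodory functions with values in $[1,2]$, chosen below. Conditions (A.1) and (A.2) are clear, and (A.3) holds when half a unit is shipped.

In any equilibrium $c^j_t\le1$. So all prices are positive, all markets clear, and $p^j_tc^j_t=\psi^j_t$. Each producer buys only the commodities of its own arc. For such a commodity, consumption is $1-x^j>0$ at $k$ and $x^j>0$ at $t$. Profit maximization then forces $p^j_k=E[p^j_t|\mathcal F_k]$, whence
$$p^j_k=p^j_k(1-x^j)+E[p^j_tx^j|\mathcal F_k]=\psi^j_k+E[\psi^j_t|\mathcal F_k].\tag{8}$$

Let $v_t(p)$ be the projection onto $K_t$ of the vector of prices of the state commodities of $t$, and put $u_t=v_t(p_t)$. If commodity $j$ of $a$ corresponds to $u^i_k$, take $\psi^j_k=v^i_k$ and $\psi^j_t=1$. Then $p^j_t=1/x^j$ is $\mathcal F_k$-measurable, and (8) gives $p^j_t=u^i_k+1$. If it corresponds to $u^i_t$, take $\psi^j_k=1$ and $\psi^j_t=v^i_t$. Then $p^j_k=1+E[u^i_t|\mathcal F_k]$.

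Thus $\Lambda_tu=\ell_t(p_t)$ for a fixed continuous map $\ell_t:R^d_+\to K^t$, whatever the remaining functions $\psi$ are. On the state commodities of $t$ take $\psi_t=\varphi_t(\omega,\ell_t(p))$, and put all other $\psi$ equal to 1. One unit of each state commodity is consumed, so their price vector at $t$ equals $\varphi_t(\omega,\Lambda_tu)\in K_t$. Hence $u$ solves (2). This proves that (E) implies (B), using only economies of the kind described in the last assertion of the theorem.

*2nd step.* A *test* is an operator on scalar fields of the form
$$Lz=E\Big[\sum_{l\in N(t)}\alpha_lz_l\,\Big|\,\mathcal F_k\Big],$$
where $k\in N(t)$ and the $\alpha_l$ are bounded real $\mathcal F_t$-measurable functions.

**(N)** Suppose $\sigma^n$ are fields with values $\pm1$, and $L\sigma^n\to0$ in probability for each of finitely many tests $L$. Then there is a complex field $z$ with $|z_l|=1$ for all $l$ and $Lz=0$ for all these tests.

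To derive (N) from (W), minimize
$$\sum_lE(1-|z_l|)+\sum_L\Big(E\big|y_L-\textstyle\sum_l\alpha_lz_l\big|+E\big|E[y_L|\mathcal F_k]\big|\Big)$$
over $z_l\in[-1,1]$ and $\mathcal F_t$-measurable $y_L$ in a large interval. The infimum is zero, and a minimizer gives $z$.

Now assume (B). Passing to a subsequence, suppose that $Y_L=\sum_{n\ge0}2^{n+1}|L\sigma^n|<\infty$. Divide the coefficients of $L$ by a constant multiple of the $\mathcal F_k$-measurable function $1+Y_L$. This preserves the kernel of $L$ and lets us assume $\sum_l|\alpha_l|\le1$ and $|L\sigma^n|\le2^{-n-1}$. Define fields $\zeta(r)$, $0<r\le1$, by
$$\zeta(2^{-n-s})=\mathrm i^{\,n}\Big(\sigma^n\cos\frac{\pi s}2+\mathrm i\,\sigma^{n+1}\sin\frac{\pi s}2\Big),\qquad0\le s\le1.$$
Then $|\zeta_l(r)|=1$ and $|L\zeta(r)|\le r$. Moreover, $\zeta_l(r)$ is continuous in $r$ uniformly in $\omega$.

Consider the following system. The unknowns $z_l$ in the unit disc and $r_l\in[0,1]$ are placed at $l$. For each test, $v_L$ and $\theta_L$ are placed at its vertex $k$, and $\lambda_{Ll}$, $l\in N(t)$, at its vertex $t$.
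$$\begin{aligned}
z_l&=(1-r_l)z_l+r_l\zeta_l(r_l), & v_L&=|Lz|/4,\\
\lambda_{Ll}&=\Pi_{[0,1]}(\lambda_{Ll}+\theta_L-r_l), & \theta_L&=\Pi_{[-1,2]}\big(\theta_L+v_L-\textstyle\sum_lE[\lambda_{Ll}|\mathcal F_k]\big),\\
r_l&=\max\big\{1-|z_l|,\ \max_LE[\lambda_{Ll}v_L|\mathcal F_l]\big\}.
\end{aligned}$$
Here $r\zeta(r)=0$ at $r=0$, and the last maximum is over the tests with $l\in N(t)$. By (B), there is a solution.

We have $\lambda_{Ll}=1$ where $r_l<\theta_L$, and $\lambda_{Ll}=0$ where $r_l>\theta_L$. The value $\theta_L=2$ would require $v_L\ge1$, which is impossible. Where $\theta_L=-1$, both $v_L$ and all $\lambda_{Ll}$ vanish. Therefore
$$\sum_lE[\lambda_{Ll}|\mathcal F_k]=v_L.\tag{9}$$

Suppose that $\rho=\max_l\operatorname{ess\,sup}r_l>0$. Choose $\rho'\in(3\rho/4,\rho)$ so that $|\zeta_l(r)-\zeta_l(\rho)|\le\rho/2$ for $r\in[\rho',\rho]$. On the event $\{\theta_L>\rho'\}\in\mathcal F_k$, for each $l\in N(t)$, either $r_l\ge\rho'$ and $z_l=\zeta_l(r_l)$, or $\lambda_{Ll}=1$. So $|z_l-\zeta_l(\rho)|\le\rho/2+2\lambda_{Ll}$ there, and (9) gives
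$$4v_L=|Lz|\le\rho+\rho/2+2v_L,\qquad\text{that is,}\qquad v_L\le3\rho/4.$$
On the event $\{r_l>\rho'\}\in\mathcal F_l$ we have $|z_l|=1$, and $\lambda_{Ll}>0$ implies $\theta_L>\rho'$. The last equation of the system then gives $r_l\le3\rho/4$. So this event is null for every $l$, contrary to the definition of $\rho$.

Hence all $r_l$ vanish. It follows that $|z_l|=1$ and $E\lambda_{Ll}v_L=0$. By (9), $Ev_L^2=0$, which proves (N).

*3rd step.* From now on we assume only (N). Put $X=T\times[0,1]$ and $\hat s_t=(t,s_t)$. The letters $x,y$ now denote points of $X$. Let $m$ be the average of the distributions of the $\hat s_t$. Let $\mu$ be the sum of the distributions of $(\hat s_l,\hat s_k)$ over the ordered pairs of distinct vertices that meet. Then $\mu$ is symmetric, and its marginals are absolutely continuous with respect to $m$. Scalar fields are identified with functions on $X$. All sets and functions are Borel, and null sets refer to $m$ on $X$ and to $\mu$ on $X^2$.

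For $H\subseteq X^2$, a function $z$ is *$H$-invariant* if $z(x)=z(y)$ almost everywhere (a.e.) on $H$. A set is invariant if its indicator is. Since the measure algebra of $m$ is separable, the invariant functions are exactly the functions of a single $\gamma_H:X\to(0,1]$. For a real bounded $c$, the relation "$z(x)=c(x,y)z(y)$ a.e. on $H$" is expressed by finitely many tests with $k=t$. In particular, so is invariance.

We say that $f$ is *diffuse over* $g$ on a set $D$ if, for every Borel $h$, we have $f\ne h(g)$ a.e. on $D$. The atoms of conditional distributions can be enumerated measurably [18]. So this means that, on $D$, almost all conditional distributions of $f$ given $g$ are atomless. We call $H$ *rooted* if every non-null $H$-invariant set has a non-null subset on which $x$ is a function of $\gamma_H(x)$.

Let $\varepsilon_N$ be the random function on $(0,1]$ taking independent symmetric values $\pm1$ on the dyadic intervals $I$ of order $N$. For a finite measure $\kappa$,
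$$\text{the mean of }\Big(\int\varepsilon_N\,d\kappa\Big)^2\text{ equals }\sum_I\kappa(I)^2\ \longrightarrow\ \sum_g\kappa(\{g\})^2\quad(N\to\infty).\tag{10}$$

**Lemma 4.1.** *Let $H,D\subseteq X^2$, and let $\gamma_H(x)$ be diffuse over $y$ on $D$. Then, for the measure $\mu|_D$, almost every conditional distribution of $y$ given $\gamma_H(x)$ is concentrated on a finite set.*

*Proof.* Write $\gamma=\gamma_H$. We may assume that $D$ lies in the part of $X^2$ corresponding to one pair $(l,k)$. Let $\pi$ be the distribution of $\gamma(x)$ under $\mu|_D$, and let $\kappa_g$ be the conditional distributions in question. Call a measure *spread* if it is not concentrated on a finite set. Suppose that $\kappa_g$ is spread on a set of positive $\pi$-measure.

Identify $X$ with $(0,1]$ by a Borel isomorphism. Form $Y_1$ by including each dyadic interval of order $N$ independently with probability $\epsilon$. If $\kappa_g$ is spread, the probability that $\kappa_g(Y_1)=0$ tends to zero as $N\to\infty$. Also, $\kappa_g$ is spread on at least one of the intervals, so it stays spread on $X\setminus Y_1$ with probability at least $1-\epsilon$. By Fubini's theorem we can fix $Y_1$ so that $\kappa_g$ charges $Y_1$ and is spread on its complement, for all these $g$ outside a set of arbitrarily small measure.

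Repeat this inside $X\setminus Y_1$, and so on, keeping the total loss small. We obtain disjoint sets $Y_j$, constants $c_j>0$ and a set $G$ with $\pi(G)>0$ such that $\kappa_g(Y_j)\ge c_j$ for all $g\in G$ and all $j$.

Let $I_1,I_2,\dots$ list all dyadic intervals. Put
$$\beta(x,y)=\frac{c_j}{\kappa_{\gamma(x)}(Y_j)}\quad\text{if }(x,y)\in D,\ \ y\in Y_j,\ \ \gamma(x)\in G\cap I_j,$$
and $\beta=0$ otherwise. Then $0\le\beta\le\chi_D$. Consider the test $Lz=E[\beta(\hat s_l,\hat s_k)z_l|\mathcal F_k]$. By diffuseness and (10), the signs can be chosen so that $L\varepsilon_N(\gamma)\to0$ in $L_2$. These fields are $H$-invariant. So (N) gives $z=Z(\gamma)$ with $|z|=1$ and $Lz=0$. Integrating over $\{\hat s_k\in Y_j\}$, we find $\int_{G\cap I_j}Z\,d\pi=0$ for all $j$. Hence $Z=0$ $\pi$-a.e. on $G$, a contradiction. □

**Lemma 4.2.** *The union $H$ of an increasing sequence of rooted sets $H_n$ is rooted.*

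*Proof.* The $\pm1$-valued functions on $X$, and those on $H$, form Polish groups under convergence in measure. The formula $\partial\sigma(x,y)=\sigma(x)\sigma(y)$ defines a continuous homomorphism from the first to the second. Its range is closed. Indeed, if $\partial\sigma^n\to c$, then (N) gives $z$ with $|z|=1$ and $z(x)=c(x,y)z(y)$ on $H$. Composing $z$ with an odd Borel map from the circle to $\{\pm1\}$, we get $\sigma$ with $\partial\sigma=c$.

A continuous surjective homomorphism of Polish groups is open ([4], Theorem 1.2.6). An $H_n$-invariant $\sigma$ has $\partial\sigma=1$ outside $H\setminus H_n$, and $\mu(H\setminus H_n)\to0$. So for every $\epsilon>0$ there is $n$ such that each $H_n$-invariant $\sigma$ lies within $\epsilon$ of an $H$-invariant function in $L_2(m)$. The conditional expectation of such a $\sigma$ given $\gamma_H$ has squared norm at least $1-\epsilon^2$. Take $\sigma=\varepsilon_N(\gamma_{H_n})$ and use (10). We find that the conditional distribution of $\gamma_{H_n}$ given $\gamma_H$ has an atom on a set of measure at least $1-\epsilon^2$.

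Let $A$ be $H$-invariant and non-null, and take $\epsilon^2<m(A)$. Then $A\cap\{\gamma_{H_n}=h(\gamma_H)\}$ is non-null for some $h$. This set is $H_n$-invariant. On a non-null part of it, $x$ is a function of $\gamma_{H_n}$, and hence of $\gamma_H$. □

**Lemma 4.3.** *Every $H\subseteq X^2$ is rooted.*

*Proof.* We use twice the following operation of *attachment*. Let $J\subseteq X^2$, let $U$ be $J$-invariant, and suppose that $\gamma_J(x)=h(\gamma_J(y))$ on a non-null set $J'\subseteq U\times(X\setminus U)$. The distribution of $\gamma_J(y)$ under $\mu|_{J'}$ has a density $q$ with respect to that of $\gamma_J$ under $m$. Put $Y'=\{q(\gamma_J)>0\}$, a non-null subset of $X\setminus U$. A function $Z(\gamma_J)$ is $J'$-invariant exactly when it equals $Z(h(\gamma_J))$ a.e. on $Y'$. So $\gamma_{J\cup J'}$ can be taken equal to $h(\gamma_J)$ on $Y'$ and to $\gamma_J$ elsewhere. Every non-null $(J\cup J')$-invariant set has a non-null $J$-invariant part outside $Y'$. Therefore $J\cup J'$ is rooted if $J$ is.

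The empty set is rooted. By Lemma 4.2 and exhaustion, there is a rooted $J\subseteq H$ having no rooted extension of larger measure in $H$. Write $\gamma=\gamma_J$. It suffices to show that $\gamma$ is $H$-invariant, for then $H$ and $J$ have the same invariant sets.

Suppose it is not. Then there are a set $U=\{\gamma\in G\}$ and a non-null $D\subseteq H\cap(U\times(X\setminus U))$. On $D$, the functions $\gamma(x)$ and $\gamma(y)$ are diffuse over each other, since otherwise attachment in one direction or the other would enlarge $J$. Let $\pi$ be their joint distribution under $\mu|_D$. The two coordinates remain diffuse over each other under any measure absolutely continuous with respect to $\pi$.

Consider the pairs $(Y,g)$, where $Y\supseteq U$ and $g$ is a function on $Y$ equal to $\gamma$ on $U$, such that:

(a) for some $I\subseteq Y^2$, the restrictions to $Y$ of the $I$-invariant functions are exactly the functions of $g$;

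(b) the distribution of $(g,\gamma)$ under $m|_{Y\setminus U}$ is absolutely continuous with respect to $\pi$.

The pair $(U,\gamma)$ qualifies, with $I=J\cap U^2$. So does the union of a sequence of pairs each extending the preceding one. For (a), take the union of the sets $I$ and note that, by (b), a function of $g$ is determined a.e. by its values on $U$. By exhaustion, choose a pair $(Y,g)$ that cannot be extended to a set of larger measure. Put
$$D'=\{(x,y)\in Y\times(X\setminus Y):\ (x,y)\in D\ \text{ or }\ \gamma(x)=\gamma(y)\}.$$
In the second alternative $x\in Y\setminus U$. So the distribution of $(g(x),\gamma(y))$ on $D'$ is absolutely continuous with respect to $\pi$.

The set $D'$ is non-null. If $Y\setminus U$ is null, it contains almost all of $D$. If $Y\setminus U$ is non-null and $D'$ is null, then $Y\setminus U$ is $J$-invariant. As $J$ is rooted, $g$ is then a function of $\gamma$ on a non-null part of $Y\setminus U$, contrary to (b).

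If $g(x)$ were diffuse over $y$ on $D'$, Lemma 4.1 applied to $I$ would show that $y$, and with it $\gamma(y)$, takes finitely many values given $g(x)$. But $\gamma(y)$ is diffuse over $g(x)$ on $D'$. Hence $g(x)=h(y)$ on a non-null $I'\subseteq D'$, for some $h$.

Outside $Y$ the function $\gamma_I$ determines the point, so we can attach $I'$ to $I$. This extends $g$ by $h$ to a non-null set $Y'\subseteq X\setminus Y$ and preserves (a). It also preserves (b), because $m|_{Y'}$ is equivalent to the second marginal of $\mu|_{I'}$. This contradicts the choice of $(Y,g)$. □

*4th step.* We construct the words. For $Y\subseteq X$, let $\gamma_Y$ be the restriction of $\gamma_{Y\times Y}$ to $Y$. Put $X_0=X$. Given $X_n$, write $\gamma_n=\gamma_{X_n}$. By exhaustion, choose disjoint sets $R_{n1},R_{n2},\ldots\subseteq X_n$, on each of which $x$ is a function of $\gamma_n(x)$, so that $x$ is diffuse over $\gamma_n(x)$ on
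$$X_{n+1}=X_n\setminus R_n,\qquad R_n=\bigcup_jR_{nj}.$$
We claim that
$$\gamma_Y\ \text{is diffuse over}\ \gamma_n\ \text{on }Y,\quad\text{for every }Y\subseteq X_{n+1}.\tag{11}$$
Indeed, a set $\{x\in Y:\gamma_Y=h(\gamma_n)\}$ is $Y^2$-invariant. If it were non-null, Lemma 4.3 would make $x$ a function of $\gamma_n(x)$ on a non-null part of $X_{n+1}$.

Almost everywhere on $Y\times R_{nj}$, the point $y$ is a function of $\gamma_n(y)=\gamma_n(x)$. By (11), $\gamma_Y(x)$ is therefore diffuse over $y$ on $Y\times R_n$. We now apply Lemma 4.1 twice.

First take $Y=X_{n+1}$ and $D=Y\times R_n$. We obtain an integer-valued function $j_n(x)\ge0$, depending only on $\gamma_{n+1}(x)$, such that
$$j\le j_n(x)\quad\text{for almost all }(x,y)\in X_{n+1}\times R_{nj}.\tag{12}$$

Next take $Y=\bigcap X_n$ and $D=Y\times\bigcup R_n$. We obtain a finite function $N$ of $\gamma_Y(x)$ such that $n<N$ a.e. on $Y\times R_n$. If $Y$ is non-null, so is $Y'=Y\cap\{N\le n\}$ for some $n$. The set $Y'\times(X_n\setminus Y')$ is null. Hence the function equal to $\gamma_Y$ on $Y'$ and to zero elsewhere is $X_n^2$-invariant. This makes $\gamma_Y$ a function of $\gamma_n$ on $Y'$, contrary to (11). Thus the sets $R_{nj}$ cover almost all of $X$.

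Let $0^j$ denote $j$ consecutive zeros. For $x\in R_{nj}$ define the word
$$W(x)=\gamma_0(x)\;0^{j_0(x)}\;\gamma_1(x)\;0^{j_1(x)}\cdots\gamma_{n-1}(x)\;0^{j_{n-1}(x)}\;\gamma_n(x)\;0^{j}.$$
The letters $\gamma_i(x)$ are positive. So $W(x)$ determines $n$, $j$ and $\gamma_n(x)$, and hence $x$. Consequently $W_t=W(\hat s_t)$ generates $\mathcal F_t$.

For almost all $(x,y)\in X_n\times R_{nj}$ we have $\gamma_i(x)=\gamma_i(y)$ for $i\le n$, and so $j_i(x)=j_i(y)$ for $i<n$. If $x\in R_n$, the words $W(x)$ and $W(y)$ can differ only in the number of final zeros. If $x\in X_{n+1}$, then $W(y)$ is an initial segment of $W(x)$ by (12). Since $\mu$ is symmetric, the two words are comparable $\mu$-a.e. This is (S), and Theorem 2.1 is proved.

**Remark 4.4.** The condition of Corollary 2.3 is also exact for a class of Bayesian games. Let each of finitely many players observe one of the $\mathcal F_i$, repetitions being allowed, and choose from a finite-dimensional compact convex set. Let each payoff be concave in the player's own action, and let the payoff and its gradient in that action be bounded Carathéodory functions at $n$. The first-order conditions can be written as a system (3), so a pure equilibrium exists when the condition holds.

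When it fails, take an unsolvable system (3). Give each $\mathcal F_i$ to two players, with actions $u_i,u'_i\in K_i$ and payoffs $-\|u_i-\varphi_i(\omega,u')\|^2$ and $-\|u'_i-u_i\|^2$. Best replies are pure and any equilibrium would solve (3), so there is none even in behavior strategies. This does not conflict with the existence theorem of Milgrom and Weber [14], whose absolute continuity assumption excludes two players sharing a signal that is not discrete.
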